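# Coupled CPD with many views and Gaussian interference: thresholds for uniqueness, efficient recovery and low-degree tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $N$ views whose column spaces contain the columns of $A\odot B^{(n)}$ and unshared interference. The $I\times R$ matrix $A$ is shared, but the $J\times R$ matrices $B^{(n)}$ are not. The known algebraic method for this model pairs two views, and it cannot work once both fill more than about 71% of the ambient space. We ask what many nearly full views are worth. Let $\Gamma$ be the sum, over the views, of the fraction of dimensions left empty. We assume noiseless data, white Gaussian interference, large $I$, nearly orthonormal $A$, separated columns in the $B^{(n)}$, and many more than $R^2(J+\log NR)$ empty dimensions per view. The threshold for uniqueness is then $\Gamma=1/J$. Above $\Gamma=1$, a partial trace followed by convex least squares recovers the factors to any accuracy, in polynomial time if $R$ or the norms of the $B^{(n)}$ are bounded. Each view may thus be filled to a fraction $1-(1+\varepsilon)/N$, even when no pair of views determines the factors. Below $\Gamma=1$, for one random source and equally loaded views, polynomials in the projectors onto the views need degree proportional to $N$ to strongly separate the model from pure interference.**

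***Index Terms*—canonical polyadic decomposition, coupled decomposition, canonical correlation analysis, uniqueness, partial trace, low-degree polynomials.**

## I. Introduction

Coupled factorizations of the form

$$X^{(n)}=[A\odot B^{(n)},\,C^{(n)}]\,S^{(n)T}\in\mathbb C^{IJ\times K_n},\qquad 1\le n\le N, \tag{1}$$

describe $R$ sources observed in $N$ views. Here $A\in\mathbb C^{I\times R}$ is shared, $B^{(n)}\in\mathbb C^{J\times R}$ depends on the view, $C^{(n)}\in\mathbb C^{IJ\times Q_n}$ is interference, and $\odot$ is the Khatri–Rao product. For instance, $A$ may hold transmitted symbols and $B^{(n)}$ the effective spreading codes at the $n$-th receiver [3]. Sørensen and Sidiropoulos [1, Sec. III-B2] introduced (1) for two views, as an extension of the coupled canonical polyadic decomposition (CPD) [2].

Let $U_n=\operatorname{range}(X^{(n)})$, and put

$$c_n=IJ-R-Q_n,\qquad c=\sum_n c_n,\qquad \gamma_n=\frac{c_n}{IJ},\qquad \Gamma=\sum_n\gamma_n. \tag{2}$$

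We call $1-\gamma_n$ the *load* of view $n$. Our question is whether many views, each with load close to one, can be combined efficiently, and how many are needed.

### A. Overview of earlier work

*1) Subspace intersection:* If all $B^{(n)}$ are equal, generalized canonical correlation analysis (GCCA) intersects the $U_n$ [1], [4]. For generic interference, this isolates the signal subspace exactly when $c\ge IJ-R$, that is, essentially when $\Gamma\ge1$. If the $B^{(n)}$ differ, there need not be any common signal subspace.

*2) Linearization for two views:* For different $B^{(n)}$, the method of [1] requires a matrix of size $\binom I2J^2\times(R+Q_1)(R+Q_2)$ to have an $R$-dimensional kernel. For equal loads, this forces the load to be at most $1/\sqrt2+o(1)$, however many views are available. The uniqueness results of [8] concern a different model, in which the unshared parts have low tensor rank.

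*3) Single-view methods:* The rank-one matrices planted in one generic subspace can be found in polynomial time up to asymptotic load $1/4$ [5], improved to $1/2$ in [6]. The same algorithm fails above $1/\sqrt2$ [6]. Higher-order linearizations certify the absence of rank-one matrices at any fixed load below one, with an exponent that depends on the load [7]. No method can use a view on its own if $c_n<I-R$.

*4) Spectral methods and low-degree bounds:* We borrow several ideas. Partial traces were used for tensor problems in [9]. Our spectral step is an instance of the spiked covariance transition [10], [11], which we analyze with a band reduction of the kind used in [12]. Spectral initialization followed by local refinement is familiar from multichannel deconvolution [13] and common subspace estimation [14]. Sharp spectral thresholds for a different multi-view model appear in [15]. Low-degree bounds for a vector hidden in one subspace, presented through Gaussian samples, appear in [16], [17]. Section IV adapts that approach to many subspaces and to polynomials in their projectors.

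### B. Organization and contributions of the paper

The assumptions (A1)–(A3) and the notation are given below. The first contribution, in Section II, is that under these assumptions the threshold for uniqueness is $\Gamma=1/J$. Above it, the factors can be computed in time exponential only in $NJ$.

The second and main contribution, in Section III, is an algorithm that succeeds under the same assumptions when $\Gamma\ge1+\varepsilon$. It runs in polynomial time if $\max_n\|B^{(n)}\|$ is bounded. Thus the GCCA count can be reached although the views have no common signal subspace.

The third contribution, in Section IV, is a matching bound for low-degree polynomials when $\Gamma\le1-\varepsilon$ and there is one random source. This is evidence that the constant $1$ is optimal for many views. It is not a lower bound for all algorithms.

### C. Notation and assumptions

The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathrm{Id}$ is the identity. The sine of the angle between two complex lines, $\sin(x,x')$, is a metric on lines. The partial trace $\operatorname{tr}_2$ is the linear map with $\operatorname{tr}_2(Y\otimes Z)=\operatorname{tr}(Z)Y$. We put $\mathcal A=\operatorname{range}(A)$, $M_n=A\odot B^{(n)}$ and $p_n=c_n/c$. The orthogonal projector onto $\operatorname{range}(M_n)$ is $\Pi_n$.

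Fix $\varepsilon,\mu\in(0,1]$. In Sections II and III we let $I\to\infty$, and $J\ge2$, $N$, $R$, $Q_n$ may depend on $I$. We assume:

- **(A1)** Each $S^{(n)}$ has full column rank. The entries of the $C^{(n)}$ are independent standard complex Gaussians.
- **(A2)** The matrices $A$ and $B^{(n)}$ are deterministic with unit columns, $\|A^HA-\mathrm{Id}\|\to0$, and $\sum_np_n\sin^2(b_r^{(n)},b_s^{(n)})\ge\mu^2$ for $r\ne s$.
- **(A3)** $R^2\,(J+\log(NR))=o(\min_nc_n)$.

Assumption (A3) implies $R^2=o(I)$ and $NRJ=o(c)$. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $\varepsilon$ and $\mu$. The algorithms are given $R$, $\varepsilon$ and $\mu$. "With high probability" (w.h.p.) means with probability tending to one.

The matrix $M_n^HM_n$ is the entrywise product of $A^HA$ and a positive semidefinite matrix with unit diagonal. By Schur's inequality, its eigenvalues lie between the extreme eigenvalues of $A^HA$. Hence

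$$\max_n\|M_n^HM_n-\mathrm{Id}\|\to0. \tag{3}$$

### D. Gaussian matrices

We use nets, Bernstein's inequality and the Davis–Kahan theorem in their usual forms [21]. We also use the following standard estimate, which combines the edge bounds of [19], [20, Ch. 6] with Gaussian concentration.

*Theorem 1.1:* Let $G$ be an $m\times k$ standard complex Gaussian matrix with $m\ge(1+\varepsilon/2)k$, and let $\nu\ge0$. With probability at least $1-2e^{-\nu^2}$, every singular value of $G$ differs from $\sqrt m$ by at most $\sqrt k+O(\sqrt{\log2k})+\nu$.

## II. Uniqueness with many views

A *solution* is a tuple of unit vectors $(x,y_1,\dots,y_N)$ with $x\otimes y_n\in U_n$ for every $n$. The factors are *unique* if, up to phases, the only solutions are the $R$ sources $(a_r,b_r^{(1)},\dots,b_r^{(N)})$. An algorithm *recovers the factors to accuracy* $\xi\in(0,1/10)$ if it returns one tuple per source, with every vector within sine distance $\xi$ of the true one.

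### A. A bilinear equation approach

*1) Reduction to Gaussian equations:* Let the columns of $V_n$ be an orthonormal basis of $U_n^\perp$. Independently draw a standard Gaussian matrix $\Omega_n\in\mathbb C^{c_n\times(IJ-R)}$ and a Haar unitary matrix $O_n\in\mathbb C^{c_n\times c_n}$. Set

$$L_n=(\Omega_n\Omega_n^H)^{1/2}O_nV_n^H. \tag{4}$$

Then $\ker L_n=U_n$ almost surely. By (A1), $U_n^\perp$ is uniformly distributed among the $c_n$-dimensional subspaces of $\ker\Pi_n$. So (4) has the law of the polar decomposition of a Gaussian matrix on $\ker\Pi_n$. We may therefore write

$$L_n=G_n(\mathrm{Id}-\Pi_n), \tag{5}$$

where the $G_n$ are independent and standard Gaussian.

For a tuple $v=(v_1,\dots,v_N)$ of vectors in $\mathbb C^{IJ}$, define seminorms by

$$\mathcal L(v)^2=\frac1c\sum_n\|L_nv_n\|^2,\qquad \mathcal E(v)^2=\sum_np_n\|(\mathrm{Id}-\Pi_n)v_n\|^2 .$$

The first expression is computable, and the second is its mean. We write $x\otimes y$ for the tuple $(x\otimes y_n)_n$, and $\|y\|_\infty=\max_n\|y_n\|$. The next lemma is proved in Appendix A.

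*Lemma 2.1:* Assume (A1)–(A3) and $J\Gamma\ge1+\varepsilon$. W.h.p.,

$$\mathcal L(x\otimes y)\lesssim\|x\|\,\|y\|_\infty\quad\text{for all }x,y, \tag{6}$$

and

$$\mathcal E(v)\lesssim\mathcal L(v)\lesssim\mathcal E(v) \tag{7}$$

for all $v=x\otimes y+w$ with unit vectors $y_n$ and $w_n\in\mathcal A\otimes\mathbb C^J$.

Steps 2) and 3) below are deterministic consequences of (6) and (7).

*2) Exploiting the Khatri–Rao structure:* For unit vectors $y_n$, put

$$\rho_s(y)^2=\sum_np_n\sin^2(y_n,b_s^{(n)}).$$

The triangle inequality and (A2) give $\rho_r+\rho_s\ge\mu$ for $r\ne s$.

Write $x=A\alpha+x_\perp$ with $x_\perp\perp\mathcal A$. For every $\lambda\in\mathbb C^R$,

$$x\otimes y_n-M_n\lambda=x_\perp\otimes y_n+\sum_sa_s\otimes(\alpha_sy_n-\lambda_sb_s^{(n)}).$$

The two terms are orthogonal, and $A^HA\succeq\frac12\mathrm{Id}$ for large $I$. Minimizing over $\lambda$ and averaging over $n$ gives

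$$\mathcal E(x\otimes y)^2\ge\|x_\perp\|^2+\tfrac12\sum_s|\alpha_s|^2\rho_s(y)^2. \tag{8}$$

The same computation bounds $\mathcal E(x\otimes y+a_r\otimes g)^2$ for any tuple $g$, provided the term $s=r$ is omitted.

Now let $\|x\|=1$, and choose $r$ to minimize $\rho_r(y)$. Then $\rho_s\ge\mu/2$ for $s\ne r$. By (7) and (8), both $\|x-\alpha_ra_r\|$ and $|\alpha_r|\rho_r$ are $O(\mathcal L(x\otimes y))$. Since $1\le|\alpha_r|+\|x-\alpha_ra_r\|$ and $\rho_r\le1$, there is a constant $C_1$ such that

$$\min_r\,\{\sin(x,a_r)+\rho_r(y)\}\le C_1\,\mathcal L(x\otimes y). \tag{9}$$

In particular, the factors are unique. Moreover, since $p_n\ge1/c$, the computable test

$$\mathcal L(x\otimes y)\le\xi/(C_1\sqrt c) \tag{10}$$

guarantees that every vector of $(x,y)$ is within $\xi$ of the corresponding vector of one source.

*3) Refinement by convex least squares:* Let $\tau>0$ be a small constant. Suppose we have unit vectors $y_n^0$ such that

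$$\max_n\sin(y_n^0,b_r^{(n)})\le\tau. \tag{11}$$

Let $x^0$ be a unit vector minimizing $\mathcal L(x\otimes y^0)$, found by a singular value decomposition. Given $x^k$, let $x^{k+1}$ be the $x$-part of a minimizer of

$$\mathcal L(x\otimes y^0+x^k\otimes g)\quad\text{over }(x,g)\text{ with }x^{0H}x=1,\ \|g\|_\infty\le2\tau. \tag{12}$$

After $x$ is eliminated by linear least squares, (12) is a convex quadratic problem on a product of balls. We show that the iteration contracts.

By (7), $\mathcal L(x^0\otimes y^0)\le\mathcal L(a_r\otimes y^0)\lesssim\tau$. For small $\tau$ we have $\rho_s(y^0)\ge\mu/2$ for $s\ne r$, so the minimum in (9) is attained at $r$. This gives $\sin(x^0,a_r)\le1/2$.

Let $a$ be the multiple of $a_r$ with $x^{0H}a=1$, so that $\|x^0-a\|\le1$. By (11), there is a tuple $g^*$ with $\|g^*\|_\infty\le2\tau$ such that each $y_n^0+g_n^*$ is a multiple of $b_r^{(n)}$. Put $h=x^k-a$. Since $L_n(a\otimes(y_n^0+g_n^*))=0$, the objective in (12) equals

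$$\mathcal L\big((x-a)\otimes y^0+a\otimes(g-g^*)+h\otimes g\big).$$

At the feasible point $(a,g^*)$, it is $O(\tau\|h\|)$ by (6). The term $h\otimes g$ also contributes $O(\tau\|h\|)$ at every feasible point. Hence the minimizer satisfies, with $h'=x^{k+1}-a$,

$$\mathcal L\big(h'\otimes y^0+a\otimes(g-g^*)\big)\lesssim\tau\|h\|.$$

By (7) and the variant of (8), the distance from $h'$ to $\mathbb Ca_r$ is $O(\tau\|h\|)$. That distance is at least $\|h'\|/2$, because $h'\perp x^0$ and $\sin(x^0,a_r)\le1/2$. We fix $\tau$ so small that $\|h'\|\le\|h\|/2$. An additive error $\zeta$ in solving (12) only adds $O(\zeta)$ to this bound.

Finally, put $x=x^k/\|x^k\|$, and let each unit vector $y_n$ minimize $\|L_n(x\otimes y_n)\|$. Comparison with $y_n=b_r^{(n)}$, together with (6) and $\|x^k\|\ge1$, gives $\mathcal L(x\otimes y)\lesssim2^{-k}$. After $O(\log(c/\xi))$ iterations, the output approximates source $r$ and passes (10). We call this procedure $\mathrm{Refine}(y^0)$.

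### B. Summary

Suppose a list of starting points contains, for every $r$, one that satisfies (11). Run Refine on the whole list and keep the outputs that pass (10). Two of these belong to the same source exactly when $|x^Hx'|>1/2$, so duplicates can be removed. A $\tau$-net of the product of the $N$ unit spheres is such a list, and it has $e^{O(NJ)}$ points.

Conversely, suppose $J\Gamma\le1-\varepsilon$, that is, $c\le(1-\varepsilon)I$. For any fixed $y$, the conditions $x\otimes y_n\in U_n$ are $c$ linear equations in $x$. Their solution space has dimension at least $\varepsilon I>R$, so it is not contained in $\mathcal A$. Theorem 2.2 collects these conclusions.

*Theorem 2.2:* Consider (1) under (A1)–(A3).

1. If $J\Gamma\le1-\varepsilon$, the factors are not unique for large $I$.
2. If $J\Gamma\ge1+\varepsilon$, then w.h.p. they are unique and can be recovered to any accuracy $\xi$. The running time is $e^{O(NJ)}$ times a polynomial in the input size and $\log(1/\xi)$.

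## III. An algorithm for many views

We now assume $\Gamma\ge1+\varepsilon$ and replace the net by a short list.

### A. A partial trace approach

The identity $\operatorname{tr}_2(M_nM_n^H)=AA^H$ holds for every $B^{(n)}$ with unit columns. Since $\operatorname{tr}_2$ preserves the semidefinite order, (3) gives

$$\|\operatorname{tr}_2\Pi_n-P_{\mathcal A}\|\to0\quad\text{uniformly in }n, \tag{13}$$

where $P_{\mathcal A}$ is the projector onto $\mathcal A$. After a partial trace, every $U_n^\perp$ therefore has a small expected deficit of energy in the same directions, and these deficits add up over the views. The matrix $FF^H$ below is, up to scale and subsampling, a randomized partial trace of the GCCA matrix $\sum_nV_nV_n^H$.

*Step 1:* Set aside the first $\bar c_n=\lfloor\varepsilon c_n/8\rfloor$ rows of each $L_n$, and call them $\bar L_n$. At least $(1+3\varepsilon/4)IJ$ rows remain in total. Take the first $c'=\lceil(1+\varepsilon/2)IJ\rceil$ of them.

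For each such row $\ell^H$, reshape $\ell$ into an $I\times J$ matrix by the rule $x\otimes y\mapsto xy^T$. Concatenate these matrices into $F\in\mathbb C^{I\times c'J}$. Let $\mathcal V$ be the span of the eigenvectors of $FF^H$ for its $R$ smallest eigenvalues. Appendix B proves the following.

*Lemma 3.1:* There is a constant $\kappa\in(0,1]$ such that, w.h.p., $\|P_{\mathcal A}x\|\ge\kappa\|x\|$ for all $x\in\mathcal V$.

This only says that $\mathcal V$ is correlated with $\mathcal A$. The remaining steps turn that correlation into exact recovery.

*Step 2:* Draw a standard Gaussian vector $z\in\mathcal V$ and put $x=z/\|z\|$. Let

$$\beta=\max_n\|B^{(n)}\|^2\in[1,R],\qquad\chi_s=a_s^Hx,$$

and let $\delta\in(0,1)$ be a small constant. We say that $x$ is *aligned with* $r$ if

$$|\chi_r|\ge\frac{\kappa}{12\sqrt R}\qquad\text{and}\qquad\sqrt\beta\,|\chi_s|\le\delta|\chi_r|\quad\text{for all }s\ne r. \tag{14}$$

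We bound the probability of alignment from below. By Lemma 3.1, the map $A^H:\mathcal V\to\mathbb C^R$ has smallest singular value at least $\kappa/2$. So some unit vector $w\in\mathcal V$ satisfies $|a_r^Hw|\ge\kappa/2$ and $a_s^Hw=0$ for $s\ne r$. Write $z=\zeta w+z'$ with $z'\perp w$. With probability at least $1/2$,

$$\|z'\|\le2\sqrt R\qquad\text{and}\qquad\max_s|a_s^Hz'|\le\sqrt{\log4R}.$$

Independently, with probability $(4R)^{-C_2\beta}$, where $C_2=16/(\kappa\delta)^2$,

$$|\zeta|\ge4\sqrt{\beta\log4R}\,/(\kappa\delta).$$

On both events, $|a_r^Hz|\ge\kappa|\zeta|/4\ge\sqrt{\beta\log4R}/\delta$ and $\|z\|\le3|\zeta|\sqrt R$. This proves (14). Consequently,

$$T=\big\lceil2(4R)^{C_2\beta}\log I\big\rceil \tag{15}$$

independent draws include one aligned with each source, except with probability at most $R/I$.

*Step 3:* For each draw $x$, let the unit vector $y_n^0$ minimize $\|\bar L_n(x\otimes y_n^0)\|$.

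Consider the first draw aligned with $r$. It is independent of the $\bar L_n$. Given $x$, the quadratic form $y\mapsto\|\bar L_n(x\otimes y)\|^2/\bar c_n$ on $\mathbb C^J$ has expected matrix $\mathrm{Id}-Z_n^HZ_n$, where

$$Z_n=(M_n^HM_n)^{-1/2}\operatorname{diag}(\chi)\,B^{(n)H}.$$

By (A3), we can choose $\nu$ with $\log(2NR)=o(\nu^2)$ and $R^2\nu^2=o(\min_nc_n)$. Theorem 1.1 then shows that the form differs from its mean by

$$O\big((\sqrt J+\nu)/\sqrt{\bar c_n}\big)=o(1/R),$$

w.h.p. for all $n$ and $r$ at once.

By (3) and (14), $Z_n=u\,b_r^{(n)H}+Z'$ with $\|u\|=(1+o(1))|\chi_r|$ and $\|Z'\|\le2\delta|\chi_r|$. The matrix of the form is therefore

$$\mathrm{Id}-\|u\|^2\,b_r^{(n)}b_r^{(n)H}$$

up to an error of norm $(O(\delta)+o(1))|\chi_r|^2$. The Davis–Kahan theorem gives $\sin(y_n^0,b_r^{(n)})\le O(\delta)+o(1)$. We fix $\delta$ so that (11) holds. Lemma 2.1 is uniform in $y$, so Refine may reuse all rows of the $L_n$.

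---

**Algorithm 1** A partial trace approach for the factorization (1).

**Input:** $X^{(1)},\dots,X^{(N)}$, $R$, $\varepsilon$, $\mu$, $\xi$.

1. Form the $L_n$ by (4), and set aside the $\bar L_n$.
2. Build $F$ and compute $\mathcal V$.
3. Draw $T$ random unit vectors in $\mathcal V$, with $T$ given by (15).
4. For each draw, compute $y^0$ from the $\bar L_n$ and run $\mathrm{Refine}(y^0)$.
5. Keep the outputs that pass (10), and remove duplicates.

**Output:** $A$ and $B^{(1)},\dots,B^{(N)}$.

---

Steps 1–3 and Section II-B establish the following result.

*Theorem 3.2:* Consider (1) under (A1)–(A3), with $\Gamma\ge1+\varepsilon$. W.h.p., Algorithm 1 recovers the factors to any prescribed accuracy $\xi$. Its running time is $(4R)^{O(\beta)}$ times a polynomial in the input size and $\log(1/\xi)$, where $\beta=\max_n\|B^{(n)}\|^2$. In particular, it is polynomial if $R$ or $\beta$ is bounded.

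### B. Illustrative examples

*1) Random factors:* Let $A$ have normalized independent Gaussian or BPSK columns, and let the columns of the $B^{(n)}$ be independent and uniform on the sphere. Take equal loads and $\log(2R)=o(N)$. Under (A3), assumption (A2) holds w.h.p. with $\mu=1/2$. The separation follows from Hoeffding's inequality, since each squared sine has mean $1-1/J$. Also, $\beta$ is bounded w.h.p. if $R$ is bounded or if $R+\log N=O(J)$.

*2) More views allow more interference:* Table I compares the limiting loads for equally loaded views. From four views on, the load guaranteed by Theorem 3.2 exceeds the largest load at which the two-view method could work.

**Table I.** Limiting loads as $I\to\infty$, under (A1)–(A3).

| $N$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| Two-view method of [1] (upper bound) | 0.707 | 0.707 | 0.707 | 0.707 |
| Algorithm 1, any $J\ge2$ | 0.5 | 0.75 | 0.9 | 0.99 |
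| Uniqueness, $J=4$ | 0.875 | 0.9375 | 0.975 | 0.9975 |

*3) Views that are insufficient in small groups:* Fix $R$ and $J$, and let $N=\lfloor I^{0.9}\rfloor$ and $c_n=\lceil2IJ/N\rceil$. Each view leaves only about $2JI^{0.1}$ of its $IJ$ dimensions empty. By the count in Section II-B, no group of at most $N/(3J)$ views determines the factors. Nevertheless, under (A1) and (A2), Algorithm 1 recovers them from all $N$ views in polynomial time.

## IV. Limits of low-degree methods

Theorems 2.2 and 3.2 leave the range $1/J<\Gamma<1$, where the factors are unique but our guarantee is exponential in $NJ$. Put $\gamma_*=\max_n\gamma_n$.

### A. Linearization

Treat the monomials of degree $k$ in $x$ and degree $k_n$ in $y_n$ as unknowns, and multiply the $c$ bilinear equations by monomials. The two-view method of [1] is equivalent to the case $k=2$, $k_1=k_2=1$. The ratio of equations to unknowns is

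$$\sum_n\frac{c_nkk_n}{(I+k-1)(J+k_n-1)}\le\gamma_*k\sum_nk_n.$$

If the total degree is at most $\gamma_*^{-1/2}$, this ratio is at most $1/4$, and the kernel occupies at least three quarters of the space. So as $\gamma_*\to0$, no such linearization of bounded degree isolates the sources, even in the range where Algorithm 1 succeeds.

### B. Arbitrary polynomials in the projectors

Let $R=1$ and $c_n\ge J$. We do not use (A2) or (A3) here, and we compare two distributions:

- Under $\mathbb P$, the vectors $a,b^{(1)},\dots,b^{(N)}$ are independent and uniform on their unit spheres, and (A1) holds given these vectors.
- Under $\mathbb Q$, the source column in each view is replaced by one more independent Gaussian column.

Let $P_n$ be the projector onto $U_n$. We bound

$$\mathrm{Adv}_D^2=\sup_\phi\frac{|\mathbb E_{\mathbb P}\phi|^2}{\mathbb E_{\mathbb Q}|\phi|^2},$$

where $\phi$ ranges over polynomials of total degree at most $D$ in the entries of $P_1,\dots,P_N$. Assume

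$$\Gamma\le1-\varepsilon,\qquad1\le D\le\varepsilon/(10\gamma_*). \tag{16}$$

Put $\theta=(1+2D\gamma_*)^2/(1-\gamma_*)^2$, and write $(z)_k=z(z+1)\cdots(z+k-1)$.

*1) Expansion within one view:* Let $\mathcal H_k^{(n)}\subset L^2(\mathbb Q)$ consist of the polynomials in $P_n$ of degree at most $k$ that are orthogonal to those of lower degree. For a unit vector $u$, let $\mathbb Q_u$ be the uniform law of $U_n$ among the subspaces of its dimension that contain $u$. Appendix C proves the following.

*Lemma 4.1:* For $k\le D$ there is a linear map $\Lambda_{n,k}$ from the operators on $\operatorname{Sym}^k(\mathbb C^{IJ})$, with the Frobenius norm, to $\mathcal H_k^{(n)}$ such that

$$\mathbb E_{\mathbb Q_u}\phi=\mathbb E_{\mathbb Q}\big[\phi\cdot\Lambda_{n,k}((uu^H)^{\otimes k})\big]\quad\text{for }\phi\in\mathcal H_k^{(n)},
\qquad\|\Lambda_{n,k}\|^2\le\theta^k\,\frac{(c_n)_k}{k!}.$$

*2) Combination of the views:* The polynomials of total degree at most $D$ form the orthogonal sum of the spaces $\bigotimes_n\mathcal H_{k_n}^{(n)}$ with $|k|=\sum_nk_n\le D$. Under $\mathbb P$, the views are independent given the vectors $u_n=a\otimes b^{(n)}$, with laws $\mathbb Q_{u_n}$. Hence

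$$\begin{aligned}
\mathrm{Adv}_D^2&=\sum_{|k|\le D}\Big\|\Big(\bigotimes_n\Lambda_{n,k_n}\Big)\,\mathbb E\bigotimes_n(u_nu_n^H)^{\otimes k_n}\Big\|^2\\
&\le\sum_{|k|\le D}\theta^{|k|}\Big(\prod_n\frac{(c_n)_{k_n}}{k_n!}\Big)\,\mathbb E\prod_n|u_n^Hu_n'|^{2k_n},
\end{aligned}$$

where $(u_n')$ is an independent copy of $(u_n)$.

Independent uniform unit vectors in $\mathbb C^m$ satisfy $\mathbb E|v^Hv'|^{2j}=j!/(m)_j$. The last expectation is therefore

$$\frac{|k|!}{(I)_{|k|}}\prod_n\frac{k_n!}{(J)_{k_n}}.$$

We have $(I)_j\ge I^j$. Since $c_n\ge J$, we also have $(c_n)_j/(J)_j\le(c_n/J)^j$. Thus

$$\mathrm{Adv}_D^2\le\sum_{j=0}^D\theta^j\,j!\sum_{|k|=j}\prod_n\gamma_n^{k_n}. \tag{17}$$

The inner sum is the coefficient of $z^j$ in

$$\prod_n(1-\gamma_nz)^{-1}=\exp\Big(\sum_{i\ge1}\frac{z^i}{i}\sum_n\gamma_n^i\Big).$$

As $\sum_n\gamma_n^i\le\Gamma\gamma_*^{i-1}$, this series is dominated coefficientwise by $(1-\gamma_*z)^{-\Gamma/\gamma_*}$. The $j$-th term of (17) is thus at most

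$$\theta^j\prod_{i=0}^{j-1}(\Gamma+i\gamma_*)\le\big(\theta(\Gamma+D\gamma_*)\big)^j.$$

By (16), $\theta\le e^{0.62\varepsilon}$ and $\Gamma+D\gamma_*\le e^{-0.9\varepsilon}$. So (17) is at most $\sum_je^{-j\varepsilon/4}\le1+4/\varepsilon$. This proves the following nonasymptotic bound.

*Theorem 4.2:* Let $R=1$, let $c_n\ge J$ for all $n$, and assume (16). Then every polynomial $\phi$ of degree at most $D$ in $P_1,\dots,P_N$ satisfies

$$|\mathbb E_{\mathbb P}\phi|^2\le(1+4/\varepsilon)\,\mathbb E_{\mathbb Q}|\phi|^2.$$

For equally loaded views, this covers every degree up to $\varepsilon N/10$.

Applied to $\phi-\mathbb E_{\mathbb Q}\phi$, the theorem shows that the two means differ by only a bounded number of standard deviations. That is, $\phi$ cannot *strongly separate* $\mathbb P$ from $\mathbb Q$.

In the uniqueness range, recovery is at least as hard as distinguishing $\mathbb P$ from $\mathbb Q$. Indeed, under $\mathbb Q$ the proof of Lemma 2.1 applies with $\mathcal A=\{0\}$. It bounds $\mathcal L(x\otimes y)$ away from zero for all unit vectors, so a recovered source with a small residual identifies $\mathbb P$.

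Spectral tests typically correspond to logarithmic degree [16], [17], so Theorem 4.2 is most informative when $N\gg\log(IJ)$. For fixed $J$, its degree bound $\Omega(N)$ agrees with the running time $e^{O(N)}$ of Theorem 2.2. Low-degree predictions can fail [18], however, and we claim no more than the stated bound.

## V. Conclusion

Under (A1)–(A3), the value of a collection of views is governed by the total fraction $\Gamma$ of dimensions that they leave empty. Uniqueness begins at $\Gamma=1/J$. A partial trace gives efficient recovery above $\Gamma=1$ when the $B^{(n)}$ have bounded norm. For one random source, low-degree polynomials cannot improve this constant. The algorithm relies on the whiteness of the interference. Interference with unknown covariance, measurement noise, and a number of sources comparable to $I$ are not covered.

## Appendix A: Proof of Lemma 2.1

The hypothesis says that $c\ge(1+\varepsilon)I$.

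*1) The bound (6):* Consider $\sum_nz_n^HL_n(x\otimes y_n)$ on the three balls $\sum_n\|z_n\|^2\le1$, $\|x\|\le1$ and $\|y\|_\infty\le1$. At each fixed point it is a complex Gaussian of variance at most one. It is linear or conjugate linear in each of $z$, $x$, $y$. Its largest modulus is therefore at most twice the largest modulus on a product of $1/6$-nets. That product has at most $13^{2(c+I+NJ)}=e^{O(c)}$ points. A union bound gives a supremum $O(\sqrt c)$ w.h.p., which is (6).

*2) The restriction to $\mathcal A\otimes\mathbb C^J$:* This space contains $\operatorname{range}(\Pi_n)$ and has dimension $RJ=o(c_n)$. Apply Theorem 1.1 with $\nu=\sqrt{c_n}/10$ and take a union bound over $n$. W.h.p.,

$$\tfrac12\mathcal E(w)\le\mathcal L(w)\le2\mathcal E(w)\quad\text{whenever all }w_n\in\mathcal A\otimes\mathbb C^J. \tag{18}$$

*3) The bound (7):* Absorbing $P_{\mathcal A}x\otimes y$ into $w$, we may assume $x\perp\mathcal A$. Then $\mathcal E(v)^2=\|x\|^2+\mathcal E(w)^2$, and the upper bound follows from (6) and (18).

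For the lower bound, let

$$\mathcal W=\bigoplus_nL_n(\mathcal A\otimes\mathbb C^J)\subset\mathbb C^c.$$

Its dimension is at most $NRJ=o(c)$. By (5), the restrictions of the $L_n$ to $\mathcal A^\perp\otimes\mathbb C^J$ are standard Gaussian and independent of $\mathcal W$. For fixed unit vectors $y_n$, and given $\mathcal W$, the map

$$\Phi_y:\mathcal A^\perp\to\mathcal W^\perp,\qquad x\mapsto P_{\mathcal W^\perp}\big(L_n(x\otimes y_n)\big)_n,$$

is therefore standard Gaussian of size $(c-o(c))\times(I-R)$.

Put $\omega=1-(1+\varepsilon)^{-1/2}$. By Theorem 1.1, $\sigma_{\min}(\Phi_y)\ge\omega\sqrt c/2$ except with probability $2e^{-\omega^2c/16}$. By (6), $\|\Phi_y-\Phi_{y'}\|\lesssim\sqrt c\,\|y-y'\|_\infty$. A net of sufficiently small constant mesh in the product of spheres has $e^{O(NJ)}=e^{o(c)}$ points. Hence, w.h.p., $\sigma_{\min}(\Phi_y)\ge\omega\sqrt c/4$ for all tuples $y$ of unit vectors.

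Projection onto $\mathcal W^\perp$ removes the contribution of $w$, so $\|x\|\lesssim\mathcal L(v)$. Then (6) and (18) give

$$\mathcal E(w)\le2\mathcal L(v)+2\mathcal L(x\otimes y)\lesssim\mathcal L(v).$$

This proves (7). ∎

## Appendix B: Proof of Lemma 3.1

Put

$$m=c'J,\qquad q=\sqrt{IJ/c'},\qquad t=\sqrt{m/I}=J/q,\qquad\sigma^2=t^2(1-1/J)=t(t-1/q).$$

Then $q\to(1+\varepsilon/2)^{-1/2}<1$, $t\ge2$ and $\sigma\ge t/\sqrt2$. The estimates below hold w.h.p. and allow $t\to\infty$.

*1) The two row blocks:* In an orthonormal basis adapted to $\mathcal A\oplus\mathcal A^\perp$, let $F_0$ be the first $R$ rows of $F$ and let $F_1$ be the rest. By (5), $F_1$ is standard Gaussian and independent of $F_0$. By (13),

$$\mathbb E\,F_0F_0^H=(m-c')\,\mathrm{Id}+o(c').$$

For a unit vector $\zeta$, the vector $F_0^H\zeta$ is Gaussian with covariance at most $\mathrm{Id}$. Bernstein's inequality and a net in $\mathbb C^R$ bound the deviation of $F_0F_0^H$ from its mean by $O(\sqrt{m(R+\log I)})=o(tI)$. Since $c'=tI/q$,

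$$F_0F_0^H/I=\sigma^2\,\mathrm{Id}+o(t). \tag{19}$$

*2) Reduction to block bidiagonal form:* Multiply $F$ on the right by a unitary matrix, depending only on $F_0$, that turns $F_0$ into $[S_0,0]$ with $S_0=(F_0F_0^H)^{1/2}$. The other rows remain a standard Gaussian matrix $[Z,F']$, where $Z$ has $R$ columns.

Multiply these rows on the left by a unitary matrix, depending only on $Z$, that turns $Z$ into the block $T_1=(Z^HZ)^{1/2}$ above zeros. The block $F'$ remains standard Gaussian. Repeat the process with its first $R$ rows in the role of $F_0$.

For any fixed $k$, this makes the block rows $0,\dots,k$ bidiagonal, with diagonal blocks $S_0,\dots,S_k$ and subdiagonal blocks $T_1,\dots,T_k$. By (19) and Theorem 1.1, for $1\le j\le k$,

$$S_0/\sqrt I=\sigma\,\mathrm{Id}+o(1),\qquad S_j/\sqrt I=t\,\mathrm{Id}+o(1),\qquad T_j/\sqrt I=\mathrm{Id}+o(1). \tag{20}$$

*3) Test vectors:* In the new basis, consider the $R$-dimensional space of vectors $(v_0\zeta,\dots,v_k\zeta,0)$ with $\zeta\in\mathbb C^R$. Here $v_0=t/\sigma$ and $v_j=(-q)^j$ for $j\ge1$. Without the errors in (20), the Rayleigh quotient of $FF^H/I$ on this space is

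$$\frac{(t-q)^2\sum_{j=0}^{k-1}q^{2j}+t^2q^{2k}}{v_0^2+\sum_{j=1}^kq^{2j}}. \tag{21}$$

Let $\lambda=(t-q)(t-1/q)$. Summing the geometric series gives

$$(t-q)^2\sum_{j\ge0}q^{2j}=\lambda\Big(v_0^2+\sum_{j\ge1}q^{2j}\Big).$$

The numerator of (21) minus $\lambda$ times its denominator therefore equals

$$\big(t^2-(t-q)^2\big)q^{2k}-\big((t-q)^2-\lambda\big)\sum_{j>k}q^{2j}\le2tq^{2k+1}.$$

The denominator is at least one. Also, $\lambda=(t-1)^2-t\Delta$, where $\Delta=q+1/q-2$ is bounded away from zero. Fix $k$ so that $2q^{2k+1}\le\Delta/2$ for large $I$. Then (21) is at most $(t-1)^2-t\Delta/2$.

The errors in (20) change the quotient by $o(t)$. Put $E=FF^H/I-t^2\,\mathrm{Id}$. By the min–max principle, every unit vector $x\in\mathcal V$ satisfies

$$x^HEx\le-(2t-1)-t\Delta/2+o(t). \tag{22}$$

*4) Correlation with $\mathcal A$:* Write $x=x_0+x_1$ with $x_0=P_{\mathcal A}x$. Theorem 1.1, applied to $F_1^H$, gives

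$$x_1^HEx_1\ge-(2t-1)-o(t). \tag{23}$$

Moreover, $\|E\|=O(t)$. For the diagonal blocks, this follows from (19) and Theorem 1.1. The off-diagonal block is $S_0Z^H/I$, which is $O(t)$ by (20).

Finally, $|x^HEx-x_1^HEx_1|\le2\|E\|\,\|x_0\|$. Comparing (22) with (23) gives $\|x_0\|\gtrsim\Delta$. ∎

## Appendix C: Proof of Lemma 4.1

Write $P=P_n$, $m=IJ$ and $d=m-c_n$. For a unit vector $u$, the variable $t_u=u^HPu$ has the $\mathrm{Beta}(d,c_n)$ law under $\mathbb Q$. Its monic orthogonal polynomials $\pi_k$ are Jacobi polynomials, and [23]

$$\pi_k(1)=\frac{(c_n)_k}{(m+k-1)_k},\qquad\mathbb E\,\pi_k(t_u)^2=\frac{k!\,(d)_k(c_n)_k}{(m)_{2k}\,(m+k-1)_k}.$$

The ratio of these two numbers is $\eta_k=(m)_{2k}/(k!\,(d)_k)$.

*1) Averaging over the stabilizer of $u$:* In an orthonormal basis beginning with $u$, write

$$P=\begin{bmatrix}t_u&v^H\\v&P'\end{bmatrix}.$$

By the first fundamental theorem of invariant theory [22], the polynomials invariant under the unitary maps fixing $u$ are generated by $t_u$, $\operatorname{tr}(P'^j)$ with $j\ge1$, and $v^HP'^jv$ with $j\ge0$. Since $P$ is a projector of rank $d$,

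$$\operatorname{tr}(P'^j)=d-1+(1-t_u)^j,\qquad v^HP'^jv=t_u(1-t_u)^{j+1}.$$

Hence the average $\bar\phi$ of a polynomial $\phi$ over this stabilizer is a polynomial in $t_u$ of no larger degree. By invariance,

$$\mathbb E_{\mathbb Q}[\phi\,\pi_j(t_u)]=\mathbb E[\bar\phi(t_u)\pi_j(t_u)],\qquad\mathbb E_{\mathbb Q_u}\phi=\bar\phi(1).$$

The first identity shows that $\pi_j(t_u)\in\mathcal H_j^{(n)}$. For $\phi\in\mathcal H_k^{(n)}$, it also shows that $\bar\phi$ is a multiple of $\pi_k$. The second identity then gives

$$\mathbb E_{\mathbb Q_u}\phi=\eta_k\,\mathbb E_{\mathbb Q}[\phi\,\pi_k(t_u)].$$

Define $\Lambda_{n,k}(Y)$ to be $\eta_k$ times the orthogonal projection of $\operatorname{tr}(YP^{\otimes k})$ onto $\mathcal H_k^{(n)}$. For $Y=(uu^H)^{\otimes k}$, the trace is $t_u^k$, and its projection is $\pi_k(t_u)$. This proves the first assertion.

*2) The norm:* The case $k=0$ is immediate, so let $k\ge1$. The operators on $\operatorname{Sym}^k(\mathbb C^m)$ split orthogonally into two parts. The first consists of the symmetrizations of operators $Y'\otimes\mathrm{Id}$. The second consists of the operators whose partial trace over one tensor factor vanishes, and it is irreducible under the unitary group [22].

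On the first part, $\operatorname{tr}(YP^{\otimes k})$ has degree below $k$. Indeed, after the symmetrizer is expanded, one copy of $P$ is either traced, giving $d$, or multiplied by another copy, giving $P$. So $\Lambda_{n,k}$ vanishes there.

The map $\Lambda_{n,k}$ is equivariant. By Schur's lemma, it is a multiple of an isometry on the second part. That part contains $(e_1e_2^H)^{\otimes k}$, which has unit Frobenius norm. Hence

$$\|\Lambda_{n,k}\|^2\le\eta_k^2\,\mathbb E_{\mathbb Q}|P_{21}|^{2k}.$$

Take $u=e_1$. Given $t_u$, the vector $v$ is uniform on the sphere of squared radius $t_u(1-t_u)$ in $\mathbb C^{m-1}$. Therefore

$$\mathbb E_{\mathbb Q}|P_{21}|^{2k}=\frac{(d)_k(c_n)_k}{(m)_{2k}}\cdot\frac{k!}{(m-1)_k},$$

and

$$\|\Lambda_{n,k}\|^2\le\frac{(m)_{2k}}{(d)_k\,(m-1)_k}\cdot\frac{(c_n)_k}{k!}.$$

Since $1/m\le\gamma_*$, both $d$ and $m-1$ are at least $m(1-\gamma_*)$, and $m+2D\le m(1+2D\gamma_*)$. The first fraction is thus at most $\theta^k$ for $k\le D$. ∎

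## References

[1] M. Sørensen and N. D. Sidiropoulos, "Multi-set low-rank factorizations with shared and unshared components," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[2] M. Sørensen and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms — Part I: Uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 2, 2015.

[3] N. D. Sidiropoulos, G. B. Giannakis, and R. Bro, "Blind PARAFAC receivers for DS-CDMA systems," *IEEE Trans. Signal Process.*, vol. 48, no. 3, 2000.

[4] M. Sørensen, C. I. Kanatsoulis, and N. D. Sidiropoulos, "Generalized canonical correlation analysis: a subspace intersection approach," arXiv:2003.11205.

[5] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023.

[6] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947.

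[7] H. Derksen, N. Johnston, and B. Lovitz, "$\mathcal X$-arability of mixed quantum states," arXiv:2409.18948.

[8] R. A. Borsoi, K. Usevich, D. Brie, and T. Adalı, "Personalized coupled tensor decomposition for multimodal data fusion: uniqueness and algorithms," arXiv:2412.01102.

[9] S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer, "Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors," in *Proc. STOC*, 2016.

[10] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[11] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivariate Anal.*, vol. 97, 2006.

[12] A. Bloemendal and B. Virág, "Limits of spiked random matrices II," *Ann. Probab.*, vol. 44, 2016.

[13] K. Lee, N. Tian, and J. Romberg, "Fast and guaranteed blind multichannel deconvolution under a bilinear system model," arXiv:1610.06469.

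[14] J. Agterberg, "Statistically and computationally optimal estimation and inference of common subspaces," arXiv:2606.06483.

[15] X. Yang, S. Sen, and Y. M. Lu, "Sharp spectral thresholds for multi-view spiked Wigner models," arXiv:2605.19894.

[16] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," in *Proc. ITCS*, 2020.

[17] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[18] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

[19] U. Haagerup and S. Thorbjørnsen, "Random matrices with complex Gaussian entries," *Expo. Math.*, vol. 21, 2003.

[20] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach*. American Mathematical Society, 2017.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

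[22] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants*. Springer, 2009.

[23] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
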